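# HOW MANY TOKENS MUST BE EXTRACTED? LENGTH-FREE ERROR ANALYSIS OF QUANTIZATION MASKS FOR SMOOTH FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An input quantization mask passes $t$ tokens to a Transformer network exactly and rounds the others to $u$ levels. These masks were introduced to model token extraction, but the known error bound is no better than what rounding every token gives for a Lipschitz target. We ask what the exact tokens contribute. The target has Hölder smoothness $\alpha$ in the maximum norm, nothing is assumed about the importance of its tokens, and all constants are independent of the input length. For $0<\alpha\le2$, we prove that the optimal $L^2$ error, with tokens selected from the rounded input, has the exact order
$$u^{-1}t^{-1/2}+u^{-\alpha}(\log t)^{-\min\{\alpha,\,(\alpha+1)/2\}}.$$
For $\alpha>2$, we determine the exponent of the logarithm to within $1/4$. The case $u=1$ extends the junta theorems of Friedgut and Austin to higher smoothness, where the natural guess $(\log t)^{-\alpha}$ is false for every $\alpha>1$. We also show that dynamic selection is exponentially more efficient than static selection. For $1<\alpha\le2$, accuracy $u^{-\alpha}$ takes $\Theta(u^{2\alpha-2})$ dynamically selected tokens, but $\exp(\Theta(u))$ fixed ones.

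## 1 INTRODUCTION

Transformer networks (Vaswani et al., 2017) are often said to succeed because they concentrate on a few tokens, chosen according to the input. Anonymous (n.d.) formalized this idea with input quantization masks, which keep $t$ tokens and round the rest to multiples of $1/u$. Theorem 5 of that paper assumes that the smoothness of the target grows exponentially along an input-dependent ordering of the tokens. It bounds the error by $u^{-1}$ times a logarithmic factor that depends on the input length. For a Lipschitz target, however, error $O(u^{-1})$ is already achieved with $t=0$. The bound therefore leaves open whether exact tokens help, and whether choosing them dynamically helps. Other analyses of dynamic selection (Takakura & Suzuki, 2023; Nishikawa & Suzuki, 2024) also build a decay of token importance into the target class.

A separate literature derives dependence on few coordinates from regularity alone. A function of at most $t$ coordinates is called a $t$-junta. Friedgut (1998) proved that Boolean functions of bounded total influence are close to juntas. Austin (2016) proved an analogue for functions on $[0,1]^n$ that are Lipschitz in the maximum norm. His argument gives $L^1$ error $\varepsilon$ with $\exp(O(\varepsilon^{-2}\log\varepsilon^{-1}))$ coordinates, and Bouyrie (2017) extended it to other spaces. Benjamini et al. (2016) obtained the sharp dependence $\exp(O(1/\varepsilon))$ for subsets of grids, and passed to $L^1$ approximation of functions through level sets. These results use first-order regularity. To our knowledge, the effect of higher smoothness has not been determined.

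In this paper we connect the two subjects. On each quantization cell, the target is a Taylor polynomial plus a small remainder. The polynomial is approximated by juntas at the rate $t^{-1/2}$, as bounded low-degree functions are on the Boolean cube (Dinur et al., 2007). The difficulty lies in the remainder, which after rescaling is an arbitrary smooth function of arbitrarily many variables.

We make three contributions.

1. We prove a dimension-free junta theorem for every smoothness $\alpha$. Its rate is sharp for $\alpha\le2$; for functions with a Lipschitz gradient it is $(\log t)^{-3/2}$. The range $\alpha\le1$ is an $L^2$ counterpart of Benjamini et al. (2016), and the new behavior occurs for $\alpha>1$.
2. We determine the trade-off between $t$ and $u$ for dynamic masks, uniformly in the input length and the token dimension.
3. We prove an exponential separation between dynamic and static masks, with matching bounds on both sides when $1<\alpha\le2$.

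## 2 NOTATIONS AND PROBLEM SETTINGS

Fix $\alpha>0$ and put $m:=\lceil\alpha\rceil-1$. The constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on $\alpha$. Every cube carries the uniform probability measure. We write $\|f\|_p$ for norms of functions and $|v|_p$ for norms of vectors. The Lipschitz constant with respect to $|\cdot|_\infty$ is $\operatorname{Lip}(f)$.

For a set $J$ of coordinates, $E_Jf$ is the conditional expectation of $f$ given those coordinates. We write $D_jf$ for $f$ minus its average over the $j$-th coordinate.

### 2.1 TARGET FUNCTIONS

**Definition 1 (Hölder ball).** The class $\mathcal H^\alpha_n$ consists of all $f:[0,1]^n\to[-1,1]$ such that, for each $x$, some polynomial $P_x$ of degree at most $m$ satisfies
$$|f(y)-P_x(y)|\le|y-x|_\infty^\alpha\qquad\text{for all }y\in[0,1]^n.$$

For non-integer $\alpha$, this is the Besov ball $AU^{(\alpha,\dots,\alpha)}_{\infty,\infty}$ of Anonymous (n.d.), up to factors independent of $n$ (Lemma 1). For $\alpha=1$ it is the Lipschitz class studied by Austin.

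### 2.2 QUANTIZATION MASKS

An input $x\in[0,1]^{dl}$ consists of $l$ tokens of dimension $d$. Let $\rho_u(x):=\lceil ux\rceil/u$, applied entrywise. The fibers of $\rho_u$ in $(0,1]^{dl}$ are called *cells*.

**Definition 2 (Masks).** A selection rule assigns to each $x$ a set $S(x)$ of at most $t$ tokens. The mask $q_S(x)$ leaves these tokens unchanged and rounds the others by $\rho_u$. The rule is *static* if it is constant, and *dynamic* if it is constant on each cell.

**Remark 1.** A dynamic rule reads the rounded input and then decides which tokens to read exactly. Definition 10 of Anonymous (n.d.) permits finer partitions as well. If the partition may be chosen freely for the target, the problem degenerates.

Indeed, let $f$ be any continuous function with $|f|\le1$, and let $l\ge t$. On each box of a fine partition, choose $S\subseteq\{1,\dots,t\}$ to encode the value of $f$ in $t$ bits. An exact token is almost never a grid point, so $q_S(x)$ reveals $S$, and hence $f(x)$ to within $2^{1-t}$. This is the encoding effect that Jethani et al. (2021) observed in feature selection. Definition 2 excludes it.

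### 2.3 TRANSFORMER NETWORKS

Let $\mathbf{TN}$ be the union of the Transformer classes of Anonymous (n.d.) over all hyper-parameters. We use only that $\mathbf{TN}$ is dense in $C([0,1]^{dl})$. This is standard: with one-hot positional encodings, one uniform attention layer can concatenate the tokens, and a token-wise ReLU network does the rest. See also Jiao et al. (2025).

**Definition 3 (Worst case error).** We set
$$R^{\rm dyn}_{t,u}:=\sup_{f\in\mathcal H^\alpha_{dl}}\ \inf_{S\text{ dynamic}}\ \inf_{\Phi\in\mathbf{TN}}\|f-\Phi\circ q_S\|_2,$$
and define $R^{\rm stat}_{t,u}$ in the same way with static rules.

Continuous functions are dense in $L^2$ of the law of $q_S(x)$, so the innermost infimum equals $\|f-\mathbb E[f\mid q_S]\|_2$. Conditioning on $q_S$ is the same as conditioning on the cell and on the selected tokens. Thus Definition 3 measures the loss caused by the mask, which no increase in network size can remove.

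## 3 APPROXIMATION ERROR ANALYSIS

Define
$$\beta(\alpha):=\begin{cases}\alpha&(0<\alpha\le1),\\ (\alpha+1)/2&(1\le\alpha\le3),\\ (3\alpha-1)/4&(\alpha\ge3).\end{cases}$$

**Theorem 1 (Junta approximation of smooth functions).** *For all $n\ge1$, $t\ge2$ and $f\in\mathcal H^\alpha_n$, there is a set $J$ of at most $t$ coordinates such that*
$$\|f-E_Jf\|_2\lesssim(\log t)^{-\beta(\alpha)}.$$

**Theorem 2 (Error of dynamic masks).** *Let $t\ge4$ and $u,d,l\ge1$. Then*
$$R^{\rm dyn}_{t,u}\lesssim\frac1{u\sqrt t}+\frac1{u^\alpha(\log t)^{\beta(\alpha)}}.$$
*Suppose also that $l\ge t^C$. If $\alpha\le2$, the matching lower bound holds. If $\alpha>2$, then*
$$R^{\rm dyn}_{t,u}\gtrsim\frac1{u\sqrt t}+\frac1{u^\alpha(\log t)^{3\alpha/4}(\log\log t)^{\alpha/4}}.$$

Both theorems are proved in Appendix C. When $d=u=1$, masked networks are juntas. Hence Theorem 1 is sharp for $\alpha\le2$, and for $\alpha>2$ its exponent is within $1/4$ of the best possible. For example, approximating every function in $\mathcal H^2_n$ to accuracy $\varepsilon$, for all $n$, takes $\exp(\Theta(\varepsilon^{-2/3}))$ coordinates.

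**Remark 2.** The following picture explains the change at $\alpha=1$. Suppose that $k\asymp\log t$ coordinates form an address, which points to one of exponentially many other coordinates. Each derivative then costs a factor $k$, and this gives the lower bound $k^{-\alpha}$.

Our main construction makes about $k$ addresses active at once, with nearly orthogonal gradients. No perturbation can change all of them quickly. The second derivative remains $O(k^2)$, while the fluctuation grows from $1$ to $\sqrt k$. This gives $k^{-3/2}$ in place of $k^{-2}$.

**Remark 3.** The choice of norms matters. If the error is measured uniformly, the mean of $l$ scalar tokens has error at least $(1-t/l)/(2u)$.

If smoothness is measured in $L^p$ with $p<\infty$, consider $l^{-1/2}\sum_j\cos2\pi x_j$. By Hoeffding's inequality, its $r$-th differences with step $h$ have $L^p$ norm $O_{p,r}(|h|_\infty^r)$, uniformly in $l$. By (7) below, its error remains $\gtrsim1/u$ as $l\to\infty$. In both variants, no length-free number of exact tokens improves on $1/u$.

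## 4 TOKEN EXTRACTION

We now measure the benefit of letting the selection depend on the input.

**Theorem 3 (Error of static masks).** *Let $t\ge4$ and $u,d\ge1$. For every $\alpha>0$ and $l\ge t^C$,*
$$R^{\rm stat}_{t,u}\gtrsim(\log t)^{-\alpha}\min\Big\{1,\frac{\log t}u\Big\}.$$
*For $1<\alpha\le2$ and every $l$,*
$$R^{\rm stat}_{t,u}\lesssim u^{-1}(\log t)^{1-\alpha}.$$
*The two bounds agree when $u\ge\log t$.*

**Corollary 1 (Exponential advantage of dynamic selection).** *Let $\alpha>1$ and let $u$ be sufficiently large. Let $t_{\rm dyn}$ and $t_{\rm stat}$ be the least $t\ge4$ for which the corresponding error is at most $u^{-\alpha}$ at every input length. Then*
$$t_{\rm dyn}\asymp u^{2\alpha-2},\qquad\log t_{\rm stat}\gtrsim u.$$
*If $\alpha\le2$, then $\log t_{\rm stat}\asymp u$.*

The proofs are in Appendix D.

For $\alpha>1$, dynamic extraction thus has two regimes. The error first falls like $t^{-1/2}$, from $u^{-1}$ to slightly below $u^{-\alpha}$. After that, further tokens give only logarithmic gains. Static extraction gives only logarithmic gains throughout.

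For $1<\alpha\le2$, the proof provides a simple rule for the first regime. Evaluate $\nabla f$ at the rounded input, and keep the tokens containing its $t$ largest entries in absolute value. This rule has error $O(u^{-1}t^{-1/2}+u^{-\alpha})$.

## 5 CONCLUSION

Smoothness in the maximum norm is enough to make token extraction possible at every input length, and smoothness above one makes dynamic selection exponentially better than static selection. For $\alpha\le2$ we found the exact order of the error of dynamic masks.

For $\alpha>2$, the logarithmic exponent lies between $\beta(\alpha)$ and $3\alpha/4$, and we have not determined it. We also have not analyzed rules that select further tokens after reading earlier ones exactly, or the size of the networks that attain our bounds.

## REFERENCES

Anonymous. Approximation ability of Transformer networks for functions with various smoothness of Besov spaces: error analysis and token extraction. Manuscript under double-blind review, n.d.

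T. Austin. On the failure of concentration for the $\ell_\infty$-ball. *Israel J. Math.*, 2016. arXiv:1309.3315.

I. Benjamini, D. Ellis, E. Friedgut, N. Keller, and A. Sen. Juntas in the $\ell^1$-grid and Lipschitz maps between discrete tori. *Random Structures & Algorithms*, 2016. arXiv:1311.6958.

R. Bouyrie. An unified approach to the Junta theorem for discrete and continuous models. arXiv:1702.00753, 2017.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8, 2001.

R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.

I. Dinur, E. Friedgut, G. Kindler, and R. O'Donnell. On the Fourier tails of bounded functions over the discrete cube. *Israel J. Math.*, 160, 2007.

E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18, 1998.

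N. Jethani, M. Sudarshan, Y. Aphinyanaphongs, and R. Ranganath. Have we learned to explain? How interpretability methods can learn to encode predictions in their interpretations. *AISTATS*, 2021.

Y. Jiao, Y. Lai, D. Sun, Y. Wang, and B. Yan. Approximation bounds for Transformer networks with application to regression. arXiv:2504.12175, 2025.

J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55, 1986.

F. Nazarov, M. Sodin, and A. Volberg. The geometric Kannan–Lovász–Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. *St. Petersburg Math. J.*, 14, 2003.

N. Nishikawa and T. Suzuki. State space models are provably comparable to Transformers in dynamic token selection. arXiv:2405.19036, 2024.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

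S. Takakura and T. Suzuki. Approximation and estimation ability of Transformers for sequence-to-sequence functions with infinite dimensional input. arXiv:2305.18699, 2023.

A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

## A AUXILIARY RESULTS

We use the following known facts.

**(F1) Efron–Stein inequality.** $\|g-E_Jg\|_2^2\le\sum_{j\notin J}\|D_jg\|_2^2$.

**(F2) Moment comparison.** There is an absolute $C_0$ such that $\|g\|_4\le C_0^k\|g\|_2$ whenever $g$ has degree at most $k$ in independent uniform bits (Bonami's lemma; O'Donnell, 2014, Chapter 9). The same holds when $g$ is a polynomial of total degree at most $k$ on a cube (Carbery & Wright, 2001).

**(F3) Dilation inequality** (Nazarov et al., 2003). Let $A$ be a closed subset of a cube and let $0<\delta<1$. Consider the points $x\in A$ such that $A$ occupies at least a fraction $\delta$ of every segment in the cube containing $x$. They form a set of measure at most $\mathbb P(A)^{1/(1-\delta)}$.

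**(F4) Regularization** (Lasry & Lions, 1986). A bounded 1-Lipschitz function on Euclidean space is uniformly within $1/4$ of a differentiable function whose gradient is bounded and Lipschitz, with absolute constants. The construction commutes with translations.

Let $W_k$ be the orthogonal projection onto functions of degree at most $k$ in the binary digits of the coordinates, after rescaling the cube to $[0,1]^n$. Let $\Pi_k$ be the orthogonal projection onto polynomials of total degree at most $k$. Both commute with every $D_j$ and $E_J$. By (F2) and duality, both have norm at most $C_0^k$ from $L^{4/3}$ to $L^2$. Together with (F1), this gives the estimate underlying Friedgut's argument: for $\Pi\in\{W_k,\Pi_k\}$,
$$\|\Pi(g-E_Jg)\|_2^2\le C_0^{2k}\,(2\|g\|_\infty)^{1/2}\sum_{j\notin J}\|D_jg\|_1^{3/2}.\tag{1}$$

**Lemma 1 (Dimension-free derivative bounds).**

*(a) Let $P$ have degree at most $m$ and be bounded by $B$ on a cube of side $\delta$. On that cube, its $i$-th derivative has norm $\lesssim B\delta^{-i}$ as a multilinear form for $|\cdot|_\infty$.*

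*(b) Let $\alpha>1$ and $f\in\mathcal H^\alpha_n$. Then $f\in C^1$, $\operatorname{Lip}(f)\lesssim1$, all derivatives of $P_x$ have norm $\lesssim1$, and*
$$|\nabla f(y)-\nabla P_x(y)|_1\lesssim|y-x|_\infty^{\alpha-1}.$$

*(c) For non-integer $\alpha$, each of $\mathcal H_n^\alpha$ and $AU^{(\alpha,\dots,\alpha)}_{\infty,\infty}([0,1]^n)$ is contained in $C$ times the other.*

*Proof.* (a) Apply Chebyshev's growth bound on lines through the center. This gives $|P|\lesssim B$ on the doubled cube. For $x$ in the original cube and $|h|_\infty\le1$, apply Markov's inequality to $\sigma\mapsto P(x+\sigma h)$ on $|\sigma|\le\delta/2$. This proves the case $i=1$, and iteration proves the rest.

(b) We have $|P_x|\le2$ and $\nabla f(x)=\nabla P_x(x)$. Put $\delta=|y-x|_\infty$. Some subcube of side $\delta$ contains both $x$ and $y$, and on it $|P_y-P_x|\le2\delta^\alpha$. All the claims now follow from (a).

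(c) Within a factor 2, the Besov norm equals $\|f\|_\infty+\sup_h|h|_\infty^{-\alpha}\|\Delta_h^{m+1}f\|_\infty$, where $\Delta_h$ is the forward difference. One inclusion holds because $\Delta_h^{m+1}P_x=0$.

Conversely, a function in the Besov ball is of class $C^m$. Apply to $\gamma(\sigma)=f(x+\sigma(y-x))$ the one-variable inequality
$$\Big|\gamma(1)-\sum_{i\le m}\gamma^{(i)}(0)/i!\Big|\lesssim\sup_{\delta>0}\delta^{-\alpha}\|\Delta_\delta^{m+1}\gamma\|_\infty$$
(DeVore & Lorentz, 1993, Chapter 2). Its right side is $\lesssim|y-x|_\infty^\alpha$. ∎

For the next two lemmas we work on $[-1,1]^n$. Put $w(y)=\sqrt{1-y^2}$. Let $\mathcal A(g)$ be the Lipschitz constant of $\vartheta\mapsto g(\cos\vartheta_1,\dots,\cos\vartheta_n)$ on $[0,\pi]^n$. Then, almost everywhere,
$$\sum_jw(x_j)|\partial_jg(x)|\le\mathcal A(g)\le\operatorname{Lip}(g).$$

The next proof combines the binary expansion used by Benjamini et al. (2016) with the classical truncation method for Sobolev inequalities.

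**Lemma 2 (First-order estimate).** *We have $\sum_j\|D_jg\|_1\le\mathcal A(g)$. If $\mathcal A(g)\le\Lambda$ and $\|D_jg\|_1\le\eta$ for all $j\notin J$, then for every integer $k\ge1$,*
$$\|g-E_Jg\|_2^2\lesssim\Lambda^2k^{-2}+C^k\Lambda^{3/2}\eta^{1/2}.$$

*Proof.* A point $y$ lies between two independent uniform points of $[-1,1]$ with probability $w(y)^2/2$. Integrating the derivative gives $\|D_jg\|_1\le\mathbb E[w(x_j)|\partial_jg|]$, which proves the first claim.

Let $g^{j,\nu}$ be $g$ with the $\nu$-th binary digit of coordinate $j$ flipped. A point $y$ lies between $x_j$ and its flip with probability at most
$$\min\{2^{1-\nu},1-|y|\}\le2^{(1-\nu)/2}w(y).$$
Hence $\sum_\nu\|g-g^{j,\nu}\|_1\lesssim\mathbb E[w(x_j)|\partial_jg|]$. For any $H$ with values in $[0,1]$ and $\mathcal A(H)<\infty$, Parseval's identity therefore gives
$$\|H-W_kH\|_2^2\le\frac1{4k}\sum_{j,\nu}\|H-H^{j,\nu}\|_2^2\lesssim\frac1k\,\mathbb E\sum_jw(x_j)|\partial_jH|.\tag{2}$$

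By scaling, assume $\Lambda=1$. Take an independent copy $x'$ of the coordinates outside $J$, and set $G:=g(x)-g(x_J,x')$. Given $x_J$, the law of $G$ is symmetric. Also $|G|\le\pi$, $\mathcal A(G)\le2$ and $\|G\|_2^2=2\|g-E_Jg\|_2^2$.

For a large absolute constant $b$ and integers $i\ge0$, define
$$G_i:=\min\{1,(kG/b-i)_+\},\qquad\mu_i:=\mathbb P(G>ib/k).$$
Given $x_J$, the variable $G_i$ vanishes with probability at least $1/2$. Its conditional variance is therefore at least half the conditional probability that it equals 1. Thus $\mu_{i+1}\le2\|G_i-E_JG_i\|_2^2$.

Split this norm using $W_k$. The gradient of $G_i$ vanishes almost everywhere outside $\{G>ib/k\}$, so by (2) the high-degree part contributes at most $C\mu_i/b$. Comparing values at two independent copies of coordinate $j$ gives $\|D_jG_i\|_1\le(2k/b)\|D_jG\|_1$. By (1) and the first claim, the low-degree part contributes at most $C^k\eta^{1/2}$.

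For large $b$ we obtain $\mu_{i+1}\le\mu_i/2+C^k\eta^{1/2}$, and hence $\mu_i\le2^{-i}+2C^k\eta^{1/2}$. Substituting into $\|G\|_2^2=4\int_0^\pi\lambda\,\mathbb P(G>\lambda)\,d\lambda$ finishes the proof. ∎

To use higher smoothness, we need differences along paths that preserve the uniform measure. The classical Legendre translation provides them. With independent $\phi_j$ uniform on $[0,\pi]$, put
$$x_j(\tau):=x_j\cos\tau+w(x_j)\cos\phi_j\sin\tau,\qquad M_\tau g(x):=\mathbb E_\phi\,g(x(\tau)).$$
By the product formula for the Legendre polynomials $L_\nu$, the operator $M_\tau$ multiplies $\prod_jL_{\nu_j}(x_j)$ by $\prod_jL_{\nu_j}(\cos\tau)$. It is therefore a self-adjoint Markov operator commuting with $D_j$, $E_J$ and $\Pi_K$.

For $\alpha>1$ and $k\ge m^2$, define
$$\theta:=k^{-1/2},\qquad V:=\sum_{i=0}^m(-1)^i\binom miM_{i\theta}.$$
Both $V$ and $V-I$ have norm at most $2^m$ on $L^1$ and on $L^2$.

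**Lemma 3 (Higher-order differences).**

*(a) If $f\in\mathcal H^\alpha_n$ is rescaled to $[-1,1]^n$, then $\mathcal A(Vf)\lesssim k^{-(\alpha-1)/2}$.*

*(b) For some integer $K\lesssim k$ and all $g\in L^2$,*
$$\|(V-I)g\|_2\le2^m\|\Pi_Kg\|_2+\tfrac18\|g\|_2.$$

*Proof.* (a) Write $x_j=\cos\vartheta_j$ and differentiate in $\vartheta$, in a direction $h$ with $|h|_\infty\le1$. Up to sign, the result is the expectation of the $m$-th difference, with step $\theta$, of
$$\tau\mapsto\langle\nabla f(x(\tau)),\xi(\tau)\rangle,\qquad\xi_j(\tau)=h_j(-\sin\vartheta_j\cos\tau+\cos\vartheta_j\cos\phi_j\sin\tau).$$
The curves $x(\tau)$ and $\xi(\tau)$, and all their derivatives, are bounded by 1 in $|\cdot|_\infty$. By Lemma 1(b), replacing $f$ with $P_{x(0)}$ changes the difference by $O(\theta^{\alpha-1})$. After this replacement the $m$-th derivative in $\tau$ is $O(1)$, so the difference is $O(\theta^m)$. Since $m\ge\alpha-1$, the claim follows.

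(b) Laplace's formula $L_\nu(\cos\tau)=\mathbb E(\cos\tau+\sqrt{-1}\sin\tau\cos\phi)^\nu$ gives
$$|L_\nu(\cos\tau)|\le\mathbb E\exp(-\tfrac\nu2\sin^2\tau\sin^2\phi).$$
Let $N=\sum_j\nu_j>0$. Independence, followed by Jensen's inequality with weights $\nu_j/N$, yields
$$\prod_j|L_{\nu_j}(\cos\tau)|\le\mathbb E\exp(-\tfrac N2\sin^2\tau\sin^2\phi).$$
For $\tau=i\theta$ with $1\le i\le m$, we have $\sin^2\tau\ge1/(2k)$. The right side is therefore at most $2^{-m-3}$ once $N>K:=\lceil Ck\rceil$. So $V-I$ has norm at most $1/8$ on the kernel of $\Pi_K$. ∎

## B ADDRESS FUNCTIONS

In this appendix, "periodic" means 1-periodic in every coordinate. By a *line restriction* of $F$ we mean $\gamma(\sigma)=F(x+\sigma h)$ with $|h|_\infty\le1$.

We say that a periodic $F\in C^m(\mathbb R^n)$ has *size* $\Lambda$ if $|F|\lesssim\Lambda$ and all its line restrictions satisfy
$$|\gamma^{(m)}(\sigma)-\gamma^{(m)}(\sigma')|\lesssim\Lambda|\sigma-\sigma'|^{\alpha-m}.$$
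Taylor's formula then shows that
$$c\,\Lambda^{-1}u^{-\alpha}F(u\,\cdot)\in\mathcal H_n^\alpha\qquad\text{for every }u\ge1.\tag{3}$$

The first construction is a smooth version of the usual Boolean address function.

**Lemma 4 (One active address).** *For $k\ge1$ there are $2^k$ periodic functions $b_a$ on $\mathbb R^k$, each with $\|b_a\|_2^2\gtrsim2^{-k}$, such that*
$$F(z,y)=\sum_ab_a(z)\cos(2\pi ky_a)$$
*has size $k^\alpha$.*

*Proof.* Let $\chi_\pm(z)=(1+e^{\mp k\sin2\pi z})^{-1}$. For $a\in\{+,-\}^k$, put $p_a(z)=\prod_i\chi_{a_i}(z_i)$ and $b_a=p_a^2$. Note that $\sum_ap_a=1$.

For $1\le i\le m+1$,
$$|(\log\chi_\pm)^{(i)}|\lesssim k^i(1-\chi_\pm)\le k^i\log(1/\chi_\pm).$$
Along a line, the $i$-th derivative of $\log p_a$ is therefore $O(k^i\log(1/p_a))$. It follows that the $i$-th derivative of $b_a$ is
$$O\big(k^ip_a^2(1+\log(1/p_a))^i\big)=O(k^ip_a).$$
Summing over $a$ gives $|\gamma^{(i)}|\lesssim k^i$ for $0\le i\le m+1$. This implies that $F$ has size $k^\alpha$.

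By symmetry, $\|b_a\|_2^2=(\mathbb E\chi_+^4)^k$. Jensen's inequality gives
$$2\,\mathbb E\chi_+^4\ge\mathbb E(1+e^{-k|\sin2\pi z|})^{-4}\ge\exp(-4\,\mathbb Ee^{-k|\sin2\pi z|})\ge e^{-C/k}.\qquad∎$$

**Lemma 5 (Many active addresses).** *Let $\alpha\ge2$ and let $k$ be sufficiently large. Put $\kappa=k$ if $\alpha=2$, and $\kappa=k\log k$ if $\alpha>2$. Put $s=\kappa^{\alpha/2}$. There are $M\le e^k$ periodic functions $b_j$ on $\mathbb R^k$ with*
$$\max_j\|b_j\|_2^2\le e^{-k/32},\qquad\sum_j\|b_j\|_2^2\gtrsim s,$$
*such that $F(z,y)=\sum_jb_j(z)\cos2\pi y_j$ has size $sk^{\alpha/2}$. Moreover, its line restrictions satisfy $|\gamma^{(i)}|\lesssim sk^{i/2}$ for $0\le i\le m$.*

*Proof.* Let $\zeta(z)=(\cos2\pi z_i,\sin2\pi z_i)_{i\le k}\in\mathbb R^{2k}$, so that $|\zeta(z)|_2=\sqrt k$. Put $p=k^{-1/2}e^{-k/2}$ and $M=\lceil s/p\rceil$. Take independent standard Gaussian vectors $a_1,\dots,a_M\in\mathbb R^{2k}$ and set $X_j(z)=\langle a_j,\zeta(z)\rangle$. Call $j$ *active* at $z$ if $X_j(z)\ge k$.

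*Step 1: a bound at a fixed point.* Fix $z_0$ and let $Y_j=k-X_j(z_0)$. The density of $Y_j$ at $y$ is $(2\pi)^{-1/2}p\,e^{y-y^2/(2k)}$. Put $r=700$. For $v\perp\zeta(z_0)$, define
$$Z(v):=\Big(\sum_j\big(|\langle a_j,v\rangle|+r-(Y_j)_+\big)_+^\alpha\Big)^{1/\alpha}.$$
Call $z_0$ *good* if $Z(v)^\alpha\le C_1s$ for all such $v$ with $|v|_2\le r$. We claim that, for a large constant $C_1$,
$$\mathbb P(z_0\text{ is not good})\le2e^{-3\kappa}.\tag{4}$$

Fix $v$ with $|v|_2=2r$. The variables $\langle a_j,v\rangle$ are independent of $Y=(Y_j)_j$. Gaussian tails give
$$\mathbb E[Z(v)^\alpha\mid Y]\lesssim U:=\sum_je^{-c(Y_j)_+^2}.$$
The density formula gives $\mathbb EU\lesssim Mp\lesssim s$. The summands of $U$ are independent and lie in $[0,1]$. Hence $U\le Cs$ except with probability $e^{-3s}\le e^{-3\kappa}$.

Since $\alpha\ge2$, given $Y$, the variable $Z(v)$ is a $2r$-Lipschitz function of $M$ independent standard Gaussians. By Gaussian concentration, $Z(v)\le CU^{1/\alpha}+C\sqrt\kappa$ except with probability $e^{-7\kappa}$.

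A $1/2$-net of the unit sphere of $\zeta(z_0)^\perp$ has at most $5^{2k}$ points. After scaling by $2r$, its convex hull contains the ball of radius $r$. Since $Z$ is convex and $\sqrt\kappa=s^{1/\alpha}$, a union bound over this net proves (4).

*Step 2: a bound near a good point.* Assume that $|a_j|_2\le4\sqrt k$ for all $j$. Let $z_0$ be good, $|z-z_0|_2\le2$ and $|e|_2\le1$. We claim that
$$\sum_{j\text{ active at }z}(1+|\partial_eX_j(z)|)^\alpha\lesssim s.\tag{5}$$

Put $v_1=\zeta(z)-\zeta(z_0)$ and $v_2=\partial_e\zeta(z)$. Then $|v_1|_2\le4\pi$ and $|v_2|_2\le2\pi$. Because $|\zeta|_2$ is constant,
$$\langle v_1,\zeta(z_0)\rangle=-|v_1|_2^2/2,\qquad\langle v_2,\zeta(z_0)\rangle=-\langle v_1,v_2\rangle.$$
So replacing $v_i$ by its projection $v_i^\perp$ onto $\zeta(z_0)^\perp$ changes $\langle a_j,v_i\rangle$ by at most $32\pi^2$.

If $j$ is active at $z$, then $|\langle a_j,v_1\rangle|\ge(Y_j)_+$. Since $r\ge64\pi^2+1$, this gives
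$$\max_\pm|\langle a_j,v_1^\perp\pm v_2^\perp\rangle|+r-(Y_j)_+\ge1+|\langle a_j,v_2\rangle|.$$
The left side of (5) is thus at most $Z(v_1^\perp+v_2^\perp)^\alpha+Z(v_1^\perp-v_2^\perp)^\alpha\le2C_1s$.

*Step 3: choice of the functions.* Each of the following events has probability tending to one as $k\to\infty$.

- All $|a_j|_2\le4\sqrt k$. The failure probability is at most $Me^{-2k}$.
- At least half of $[0,1]^k$ consists of good points at which $X_j\ge k+1$ for at least $cs$ indices. At a fixed point, this count is binomial with mean $\gtrsim s$. Combine its concentration with (4), and apply Fubini's theorem and Markov's inequality.
- If $\alpha>2$, all points of the grid of mesh $1/\lceil\sqrt k\rceil$ are good. Modulo periods, this grid has at most $e^\kappa$ points.

Fix a realization in all these events. If $\alpha>2$, every point is within Euclidean distance 1 of the grid, so (5) holds everywhere. In this case put $\chi=1$.

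If $\alpha=2$, apply (F4) to the Euclidean distance from the good set, truncated at 1. Compose the result with a fixed smooth function into $[0,1]$ that equals 1 below $1/4$ and 0 above $3/4$. This gives a periodic $\chi$ that equals 1 at good points and vanishes at distance at least 1 from them. Its gradient is bounded and Lipschitz in the Euclidean norm, with absolute constants.

Choose a smooth $\psi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Define
$$b_j(z):=\chi(z)\,\psi(X_j(z)-k).$$
The second event gives $\sum_j\|b_j\|_2^2\gtrsim s$. For uniform $z$, the variable $X_j(z)$ is a sum of independent centered sinusoids whose squared amplitudes sum to $|a_j|_2^2\le16k$. Hoeffding's inequality gives $\|b_j\|_2^2\le\mathbb P_z(X_j\ge k)\le e^{-k/32}$.

*Step 4: smoothness.* Restrict to a line, and let $T_j(\sigma)$ be the restriction of $\psi(X_j-k)\cos2\pi y_j$. Along the line, $|X_j^{(i)}|\lesssim k$ for $2\le i\le m+1$. Put $\Gamma_j(\sigma)=\sqrt k+|X_j'(\sigma)|$. By the chain rule,
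$$|T_j^{(i)}(\sigma)|\lesssim\Gamma_j(\sigma)^i\,\mathbf 1\{j\text{ active at }\sigma\}\qquad(0\le i\le m+1).$$
The $z$-component of the direction has Euclidean norm at most $\sqrt k$. So wherever (5) holds,
$$\sum_{j\text{ active}}\Gamma_j^{\,q}\lesssim sk^{q/2}\qquad(0\le q\le\alpha).\tag{6}$$

Suppose $\alpha=2$. By (6), the derivatives of $\sum_jT_j$ of order $i\le2$ are $O(sk^{i/2})$ near the support of $\chi$. Those of $\chi$ along the line are $O(k^{i/2})$, almost everywhere for $i=2$. The product rule proves the lemma.

Suppose $\alpha>2$. Then (6) gives $|\gamma^{(i)}|\lesssim sk^{i/2}$ for $i\le m$. This already implies the required Hölder bound when $\delta:=|\sigma-\sigma'|>k^{-1/2}$.

When $\delta\le k^{-1/2}$, the bound $|X_j''|\lesssim k$ shows that $\Gamma_j$ varies by at most a constant factor between $\sigma$ and $\sigma'$. Therefore
$$|T_j^{(m)}(\sigma)-T_j^{(m)}(\sigma')|\lesssim\min\{\Gamma_j^m,\Gamma_j^{m+1}\delta\}\le\Gamma_j^\alpha\delta^{\alpha-m},$$
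with $\Gamma_j$ evaluated at either endpoint. The left side is zero unless $j$ is active at an endpoint. Summing over $j$ and using (6) at both endpoints gives $O(sk^{\alpha/2}\delta^{\alpha-m})$. ∎

## C PROOF OF THE STATEMENTS OF SECTION 3

*Proof of Theorem 1.* Rescale to $[-1,1]^n$. Put $k=\lfloor c_*\log t\rfloor$, where $c_*>0$ is small enough that every factor $C^k$ below is at most $t^{1/16}$. We may assume that $t$ exceeds any constant depending on $\alpha$ and $c_*$, since otherwise $|f|\le1$ suffices.

**The case $\alpha\le1$.** Let $g(x)=\min_y\{f(y)+k^{1-\alpha}|x-y|_\infty\}$. Then $\|f-g\|_\infty\le k^{-\alpha}$ and $\operatorname{Lip}(g)\le\Lambda:=k^{1-\alpha}$. Let $J$ index the $t$ largest values of $\|D_jg\|_1$. Lemma 2 applies with $\eta=\Lambda/t$ and gives $\|g-E_Jg\|_2\lesssim\Lambda/k=k^{-\alpha}$.

For the rest of the proof let $\alpha>1$, and let $J$ index the $t$ largest values of $\|D_jf\|_1$. By Lemmas 1 and 2,
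$$\sum_j\|D_jf\|_1\lesssim1,\qquad\|D_jf\|_1\lesssim1/t\quad(j\notin J).$$
We prove two bounds. The larger of their exponents is $\beta(\alpha)$.

**The exponent $(\alpha+1)/2$.** Put $g=f-E_Jf$, and take $V$ and $K$ from Lemma 3. By (1), $\|\Pi_Kg\|_2^2\lesssim C^kt^{-1/2}$. Apply Lemma 3(b) to $g-\Pi_Kg$. Since $V$ commutes with $\Pi_K$ and $E_J$,
$$\tfrac78\|g-\Pi_Kg\|_2\le\|V(g-\Pi_Kg)\|_2\le\|Vf-E_JVf\|_2.$$
We have $\|D_jVf\|_1\lesssim1/t$ for $j\notin J$, and $\mathcal A(Vf)\lesssim k^{-(\alpha-1)/2}$. Lemma 2 applied to $Vf$ now gives
$$\|g\|_2^2\lesssim k^{-(\alpha-1)}k^{-2}+C^kt^{-1/2}\lesssim k^{-(\alpha+1)}.$$

**The exponent $(3\alpha-1)/4$.** Fix $j\notin J$. Put $g=D_jf$ and $\mu(\lambda)=\mathbb P(|g|\ge\lambda)$. On every segment of $|\cdot|_\infty$-length at most $2/k$, the function $g$ is within $Ck^{-\alpha}$ of a one-variable polynomial of degree at most $m$. This holds for $f$, and it survives averaging over a coordinate.

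Put $B=4\cdot8^m$ and $\lambda_1=BCk^{-\alpha}$, with this same $C$. Suppose $|g(x)|\ge\lambda\ge\lambda_1$, and take any segment in the cube containing $x$. Choose a subsegment containing $x$ of relative length $1/k$. The approximating polynomial on it has maximum modulus at least $\lambda/2$. By the Remez inequality, its modulus is at least $8^{-m}\lambda/2$ on half of the subsegment.

Thus $|g|\ge\lambda/B$ on a fraction at least $1/(2k)$ of every segment containing $x$. By (F3),
$$\mu(\lambda)\le\mu(\lambda/B)^{1+1/(2k)}\qquad(\lambda\ge\lambda_1).$$
Markov's inequality gives $\mu(\lambda/B)\le Ck^\alpha/t\le t^{-1/2}$. Hence $\mu(\lambda)\le\epsilon\,\mu(\lambda/B)$ with $\epsilon=e^{-1/(4c_*)}$. For small $c_*$ it follows that
$$\mathbb E[g^2\mathbf 1\{|g|\ge\lambda_1\}]=\lambda_1^2\mu(\lambda_1)+\int_{\lambda_1}^\infty2\lambda\mu(\lambda)\,d\lambda\le2\epsilon B^2\|g\|_2^2\le\tfrac14\|g\|_2^2.$$

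Next let $h=g\,\mathbf 1\{t^{-1/2}\le|g|<\lambda_1\}$. It is nonzero on a set of measure $O(t^{-1/2})$, so
$$\|\Pi_Kh\|_2\le C_0^K\|h\|_{4/3}\lesssim C^kt^{-1/8}\|h\|_2.$$
Lemma 3(b) gives $\|(V-I)h\|_2\le\frac14\|g\|_2$. Since $V$ is self-adjoint,
$$\langle g,h\rangle=\langle Vg,h\rangle-\langle g,(V-I)h\rangle\le\lambda_1\|Vg\|_1+\tfrac14\|g\|_2^2.$$

The region $|g|<t^{-1/2}$ contributes at most $t^{-1/2}\|g\|_1$ to $\|g\|_2^2$. Adding the three regions, we get
$$\tfrac12\|D_jf\|_2^2\le t^{-1/2}\|D_jf\|_1+\lambda_1\|D_jVf\|_1.$$
Sum over $j\notin J$ and use (F1), Lemma 2 and Lemma 3(a):
$$\|f-E_Jf\|_2^2\lesssim t^{-1/2}+k^{-\alpha}\mathcal A(Vf)\lesssim k^{-(3\alpha-1)/2}.\qquad∎$$

*Proof of Theorem 2.*

**Upper bound.** Parametrize a cell by $x=x_0-\xi/u$, where $x_0$ is its rounded value and $\xi\in[0,1)^{dl}$. Write
$$f(x)=P(\xi)+u^{-\alpha}g(\xi),\qquad P(\xi):=P_{x_0}(x_0-\xi/u).$$
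Definition 1 gives $g\in\mathcal H^\alpha_{dl}$. Theorem 1 supplies a set $J_1$ of at most $\lfloor t/2\rfloor$ coordinates with $\|g-E_{J_1}g\|_2\lesssim(\log t)^{-\beta(\alpha)}$.

If $\alpha\le1$, then $P$ is constant. Otherwise $\operatorname{Lip}(P)\lesssim1/u$ by Lemma 1, so $\sum_j\|D_jP\|_1\lesssim1/u$. For polynomials of degree at most $m$, (F2) and Hölder's inequality give $\|\cdot\|_2\lesssim\|\cdot\|_1$. Therefore $\sum_j\|D_jP\|_2\lesssim1/u$.

Let $J_2$ index the $\lfloor t/2\rfloor$ largest terms of this sum. By (F1),
$$\|P-E_{J_2}P\|_2^2\le\sum_{j\notin J_2}\|D_jP\|_2^2\lesssim\frac1{u^2t}.$$
On this cell, select the tokens that contain a coordinate of $J_1\cup J_2$. Conditioning on more coordinates cannot increase either error. Averaging over the cells proves the upper bound.

**First term of the lower bound.** From now on, the variables of each example are the first coordinates of distinct tokens. The mean of $2t$ variables belongs to $\mathcal H^\alpha_{dl}$. On each cell at least $t$ of them are unselected. The squared error is therefore at least
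$$t\cdot(2t)^{-2}\cdot(12u^2)^{-1}=\frac1{48u^2t}.$$

**Second term of the lower bound.** Let $F=\sum_jb_j(z)\cos(2\pi\omega y_j)$ have size $\Lambda$, where $\omega$ is a positive integer. Use the target in (3). On each cell, $ux$ is uniform modulo 1 and the selected set $S$ is fixed. Even if all of $z$ is revealed, the mean squared error on the cell is
$$\gtrsim\Lambda^{-2}u^{-2\alpha}\sum_{j\notin S}\|b_j\|_2^2.$$

For $\alpha\le1$, use Lemma 4 with $k=\lceil\log_2t\rceil+1$. At least half of the indices are unselected, so the sum is $\gtrsim1$. The error is $\gtrsim u^{-\alpha}k^{-\alpha}$.

For $\alpha\ge2$, use Lemma 5 with $k=\lceil32\log t+C\rceil$. Selected indices contribute at most $te^{-k/32}\le1$, so the sum is $\gtrsim s$. The error is $\gtrsim u^{-\alpha}s^{-1/2}k^{-\alpha/2}$. This equals $u^{-2}k^{-3/2}$ for $\alpha=2$, and $u^{-\alpha}k^{-3\alpha/4}(\log k)^{-\alpha/4}$ for $\alpha>2$.

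For $1<\alpha<2$, use the function constructed for smoothness 2. It satisfies $|F|\lesssim k$ and
$$|\gamma'(\sigma)-\gamma'(\sigma')|\lesssim\min\{k^{3/2},k^2|\sigma-\sigma'|\}\le k^{1+\alpha/2}|\sigma-\sigma'|^{\alpha-1}.$$
It therefore has size $k^{1+\alpha/2}$, and the error is $\gtrsim u^{-\alpha}k^{-(\alpha+1)/2}$.

In each case $k\asymp\log t$, and at most $t^C$ tokens are used. ∎

## D PROOF OF THE STATEMENTS OF SECTION 4

*Proof of Theorem 3.*

**Lower bound.** For $y$ uniform on $[0,1]$ and integers $k,u\ge1$, we first show that
$$\mathbb E\operatorname{Var}(\cos2\pi ky\mid\rho_u(y))\gtrsim\min\{1,k/u\}^2.\tag{7}$$
Put $\lambda=\sin(\pi k/u)/(\pi k/u)$. On a cell with center $y_0$, the mean of the cosine is $\lambda\cos2\pi ky_0$. If $u>2k$, the average of $\cos^22\pi ky_0$ over the cells is $1/2$. The left side of (7) is then $(1-\lambda^2)/2\gtrsim(k/u)^2$. If $u\le2k$, it is at least $1/2-\lambda^2\ge1/2-4/\pi^2>0$.

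Take $F$ from Lemma 4 with $k=\lceil\log_2t\rceil+1$, and let $f=ck^{-\alpha}F\in\mathcal H^\alpha_{dl}$. A static rule omits at least half of the variables $y_a$. Condition on $z$, on the selected variables and on the cell. By independence and (7), the squared error is $\gtrsim k^{-2\alpha}\min\{1,k/u\}^2$.

**Upper bound.** Let $1<\alpha\le2$, $n=dl$ and $f\in\mathcal H^\alpha_n$. On $[0,1]^{2n}$ define
$$G(x,\sigma):=\sum_{j=1}^n(2\sigma_j-1)\,\partial_jf(x).$$
By Lemma 1(b), $cG\in\mathcal H^{\alpha-1}_{2n}$. Apply Theorem 1 with smoothness $\alpha-1$, and let $J$ be the set of $j$ for which $\sigma_j$ is retained. Then $J$ has at most $t$ elements. Revealing all of $x$ as well can only decrease the error, so
$$\tfrac13\sum_{j\notin J}\|\partial_jf\|_2^2=\|G-\mathbb E[G\mid x,\sigma_J]\|_2^2\lesssim(\log t)^{2-2\alpha}.$$

Select the tokens that contain a coordinate of $J$. On each cell, apply (F1) and the Poincaré inequality for an interval of length $1/u$. Averaging over the cells gives
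$$\|f-\mathbb E[f\mid q_S]\|_2^2\le\frac1{\pi^2u^2}\sum_{j\notin J}\|\partial_jf\|_2^2\lesssim u^{-2}(\log t)^{2-2\alpha}.\qquad∎$$

*Proof of Corollary 1.* The lower bound $R^{\rm dyn}_{t,u}\gtrsim u^{-1}t^{-1/2}$ forces $t_{\rm dyn}\gtrsim u^{2\alpha-2}$. For $t=\lceil Cu^{2\alpha-2}\rceil$ with $C$ large, each of the two terms in the upper bound of Theorem 2, with its constant, is at most $u^{-\alpha}/2$.

Suppose that $R^{\rm stat}_{t,u}\le u^{-\alpha}$ at every length. By Theorem 3, either $\log t\ge u$ or $u^{-1}(\log t)^{1-\alpha}\lesssim u^{-\alpha}$. In both cases $\log t\gtrsim u$. For $\alpha\le2$, the upper bound of Theorem 3 shows that $t=\lceil e^{Cu}\rceil$ suffices. ∎
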